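# A speed limit for desynchronizing seizure-like activity by restricted ATP production in weakly heterogeneous neuronal populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how quickly seizure-like synchrony can be removed in the population of quadratic integrate-and-fire neurons with ATP-dependent excitability introduced by Eydam, Franović and Kang. We assume nonnegative coupling, a typical neuron that fires tonically at full ATP, and a small heterogeneity $\Delta$. A diet is any time-dependent reduction of the ATP production rate below a baseline. If the baseline production time exceeds an explicit threshold, the mean-field model has a highly synchronous periodic seizure. We prove that the least time in which a diet can take this seizure to an active asynchronous state is of exact order $\Delta^{-1/4}$. Adding a single ATP shock or current pulse, of arbitrarily small fixed size, reduces this time to exact order $\ln(1/\Delta)$. Above the same threshold, no diet can ever disperse a sufficiently tight cluster of finitely many identical neurons. Some condition on the baseline is necessary, since for sufficiently fast baseline production the diet alone achieves the logarithmic order.

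> A population that has stopped firing may still be synchronized. If its neurons rest at nearly the same voltage, they fire together when released. Recovering normal activity requires spreading them apart. Metabolic control is poorly suited to this task because it is one-sided: production can raise the ATP level, but only spikes can lower it. For slow production and weak heterogeneity, we show that this asymmetry imposes a waiting time that no schedule or feedback law can shorten by more than a constant factor. One small, well-timed removal of ATP lifts the obstruction.

## I. Introduction

Next-generation neural mass models [1,2] describe populations of quadratic integrate-and-fire neurons exactly in the thermodynamic limit, which makes them suitable for studying the control of synchrony. They have been used to analyze suppression of oscillations by stimulation [3] and stabilization of unstable asynchronous states by feedback [4], in the spirit of [5]. Local controllability and optimal inputs near a limit cycle are treated in [6]. In other neuronal models, desynchronizing inputs have been designed by producing a positive Lyapunov exponent [7] or by steering to a phaseless set [8–10], most recently in [11]. These methods act through external stimulation.

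Eydam, Franović and Kang [12] introduced a neural mass model of the ketogenic diet, in which spiking consumes adenosine triphosphate (ATP) and its depletion opens a potassium conductance. They demonstrated numerically three ways of switching between seizure-like and asynchronous states: changes of the ATP production rate, current pulses, and ATP shocks. Their examples leave open how much can be gained by optimizing these protocols, and whether the three are equally powerful.

We answer both questions for the desynchronization time of a weakly heterogeneous, tonically firing population with slow baseline production. In this regime a constant diet can stabilize only almost silent states. A time-dependent diet does better, since it can restore asynchronous firing at a rate of order one. However, it needs a time of order $\Delta^{-1/4}$, whereas the addition of one small shock or pulse gives order $\ln(1/\Delta)$. Both orders are optimal. We are not aware of earlier bounds of this kind that cover all admissible inputs of a next-generation neural mass model.

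Three ingredients have precedents. Our lower bound uses a time-dependent, weighted modification of the first integral of identical uncoupled neurons, which reflects their Möbius structure [13]. Our protocols use differential flatness [14], applied to other neuronal models in [15]. The placement of a population on an unstable state by a pulse is the idea of [8–10].

Section II sets up the model, and Sec. III states the results. Lower bounds are proved in Sec. IV and matching protocols are constructed in Sec. V. Section VI discusses the scope of the results.

## II. Microscopic model and mean-field system

With the maximal ATP concentration normalized to one, the network of [12] is
$$
\dot V_j=V_j^2+\eta_j-\alpha V_j/C+I_{\rm ext},\qquad \dot C=(1-C)/\tau,\qquad j=1,\dots,N, \tag{1}
$$
between spikes. A neuron that reaches $+\infty$ is reset to $-\infty$. Its spike raises all voltages by $K/N$ and multiplies $C$ by $e^{-\epsilon/N}$, which is how we interpret the impulsive consumption term of [12].

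For Lorentzian $\eta_j$ with center $\bar\eta$ and half-width $\Delta$, the mean-field equations derived in [12] are
$$
\begin{aligned}
\dot r&=\Delta/\pi+(2v-\alpha/C)r,\\
\dot v&=\bar\eta-\pi^2r^2+v^2+Kr-\alpha v/C+I_{\rm ext},\\
\dot C&=(1-C)/\tau-\epsilon rC .
\end{aligned}
$$
Throughout, we fix
$$
\alpha>0,\qquad \epsilon>0,\qquad K\ge0,\qquad \bar\eta>\alpha^2/4 .
$$
The last condition says that the central neuron fires when $C=1$.

Measure voltages in units of $\sqrt{\bar\eta}$ and time in units of $1/\sqrt{\bar\eta}$, and put
$$
x=\frac{\pi r}{\sqrt{\bar\eta}},\quad a=\frac{\alpha}{\sqrt{\bar\eta}}<2,\quad g=\frac aC,\quad \delta=\frac{\Delta}{\bar\eta},\quad \kappa=\frac{K}{\pi\sqrt{\bar\eta}},\quad k=\frac\epsilon\pi,\quad \sigma=\alpha\tau .
$$
For $I_{\rm ext}=0$ we obtain, on $x>0$, $g\ge a$,
$$
\dot x=\delta+(2v-g)x,\qquad \dot v=1-x^2+v^2-gv+\kappa x,\qquad \dot g=g(kx-p), \tag{2}
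$$
where $p=(g-a)/\sigma$ represents ATP production. The variable $w=v+ix$ obeys $\dot w=w^2-gw+1+\kappa x+i\delta$.

We measure the distance from synchrony by the dispersion $D=x/(1+|w|^2)$. The Kuramoto order parameter $Z$ of the phases $2\arctan V_j$ satisfies $|Z|^2=(1-2D)/(1+2D)$. From (2),
$$
\frac{\dot D}{D}=\frac\delta x+\frac{g(|w|^2-1)-2x(\kappa v+\delta)}{1+|w|^2},
$$
and therefore
$$
-(g+\kappa+\delta)D\le \dot D\le (g+\kappa)D+\delta . \tag{3}
$$

## III. Control problem and main results

Fix a baseline $\sigma_0=\alpha\tau_0$. A *diet* is a measurable function $\sigma(t)\in[\sigma_0,\infty]$, so that
$$
0\le p\le (g-a)/\sigma_0 . \tag{4}
$$
This includes feedback schedules and a complete block of production. For $0<h\le1/2$, a *shock* of size at most $h$ multiplies $C$ by a factor in $[1-h,1]$. A *pulse* of size at most $h$ raises $v$ by an amount in $[0,h]$.

Initial states are taken on the section
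$$
\Sigma=\{v=0,\ 0<x<1,\ a\le g\le 3e^\epsilon\},
$$
and $x_0$ denotes the initial value of $x$.

To define the target, fix any $\sigma_1\in(\sigma_0,\infty)$. For $\delta=0$, the equilibria with $x>0$ lie on the curve
$$
g=2v=2\sqrt{1+\kappa x-x^2}. \tag{5}
$$
Along it, $g-a-\sigma_1kx$ is concave in $x$, positive at $x=0$, and negative where $g=0$. It therefore has a single, simple zero $x_1$, and
$$
kx\le (g-a)/\sigma_1,\qquad g-a\ge\min(2-a,\sigma_1kx_1)\qquad\text{for }0\le x\le x_1. \tag{6}
$$
This zero continues to an equilibrium $E$ of (2) with $\sigma=\sigma_1$ for small $\delta$. It is an active asynchronous state: its rate and dispersion stay bounded away from zero as $\delta\to0$.

Let $T_{\rm diet}$ be the infimum of the times at which a diet can reach $E$. Define $T_{\rm shock}$ and $T_{\rm pulse}$ in the same way, allowing in addition one shock, respectively one pulse, of size at most $h$.

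The threshold in our results is
$$
\sigma_*=\frac{J(2e^\epsilon)}{\epsilon},\qquad J(G)=\int_{\mathbb R}j_G(s)\,ds,\qquad j_G(s)=\max_{0\le g\le G}\frac{g\,(1+s^2-2gs)_+}{(1+s^2-gs)^2}, \tag{7}
$$
where the fraction is zero whenever its numerator is.

To estimate it, put $z=gs/(1+s^2)$, so that the fraction is $z(1-2z)_+/[s(1-z)^2]$. It follows that $j_G\le G/(1+s^2)$ and that $J$ is continuous. For $s>0$ we also have $j_G\le1/(4s)$. By the symmetry $s\mapsto1/s$, this half-line contributes at most $(1+\ln4G)/2$. For $s<0$ the maximum is attained at $g=G$ and is at most $2/|s|$. This half-line contributes
$$
GI+\frac{G^2(GI-2)}{G^2-4},\qquad I=\frac{2\,{\rm arccosh}(G/2)}{\sqrt{G^2-4}},
$$
which lies between $2\epsilon$ and $4+4\epsilon$ when $G=2e^\epsilon$. Thus $2\le\sigma_*<4.5+5.6/\epsilon$. For the value $\epsilon=1$ used in [12], the explicit expressions give $\sigma_*<7.5$.

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the fixed parameters and on $\sigma_0,\sigma_1,h$. They do not depend on $\delta$, $N$, the initial state or the diet.

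**Theorem 1.** *Consider (2) with $\delta\ge0$, starting in $\Sigma$ with $x_0+\delta$ sufficiently small.*

*(a) If $\sigma_0>\sigma_*$, then*
$$
T_{\rm diet}\asymp\frac1{x_0+\delta^{1/4}} .
$$
*Moreover, for some $c>0$, every diet keeps $D\lesssim x_0+\delta^{1/4}$ up to time $c/(x_0+\delta^{1/4})$.*

*(b) For every $\sigma_0>0$ and $0<h\le1/2$,*
$$
T_{\rm shock}\asymp T_{\rm pulse}\asymp\ln\frac1{x_0+\delta}.
$$

*(c) If $\sigma_0$ is sufficiently small, then $T_{\rm diet}\asymp\ln[1/(x_0+\delta)]$.*

The next statement describes constant diets. Its second part shows that the seizure itself supplies initial states with $x_0\asymp\delta$. For these, parts (a) and (b) give $\Delta^{-1/4}$ and $\ln(1/\Delta)$.

**Proposition 2.** *Let $\sigma_0>\sigma_*$, and let $\delta>0$ be sufficiently small.*

*(a) Every stable equilibrium of (2) with constant $\sigma\ge\sigma_0$ has $x\lesssim\delta^{3/4}$ and $\sigma\gtrsim\delta^{-3/4}$.*

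*(b) For $\sigma\equiv\sigma_0$, there is a periodic orbit of bounded period that meets $\Sigma$ and has $D\asymp\delta$ throughout.*

For finite networks with bounded heterogeneity the obstruction lasts longer.

**Theorem 3.** *Let $\sigma_0>\sigma_*$. Consider the rescaled network (1) with $I_{\rm ext}=0$, any $N$, and $|\eta_j/\bar\eta-1|\le\delta$. Suppose that $|V_j(0)|\le x_0$ for some $x_0>0$, and that $a\le g(0)\le3e^\epsilon$. Under every diet, the phases at time $t$ lie in an arc of length $O(x_0+\delta(1+t)^3)$, provided $x_0+\delta(1+t)^3$ is below a fixed positive constant. In particular, for $\delta=0$ and small $x_0$, they stay within $O(x_0)$ of each other forever.*

## IV. Analysis of the nearly synchronous dynamics

### A. Population spikes

We call $\{|w|\le M\}$ the *disc*, and a passage through $\{|w|\ge M\}$ a *spike*. Once $M$ is fixed, $x\asymp D$ in the disc.

**Lemma 4.** *Fix $\sigma_0>0$, $g_+\ge2$ and $0<\beta\le1/10$. For every sufficiently large $M$ there is $D_0>0$ with the following property. Suppose that $\delta\le D_0$ and $g(0)\le g_+$, and that $D\le D_0$ and $\int D\,dt\le D_0$ on $[0,t_1]$. Then on this interval, for every diet:*

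*(i) Orbits leave the disc with $v>0$ and enter it with $v<0$. A spike lasts $O(1/M)$, and during it $e^{-\beta}D_{\rm in}\le D\le e^\beta(D_{\rm in}+\delta)$, where $D_{\rm in}$ is the value at its start.*

*(ii) A complete spike multiplies $g$ by a factor in $[e^{\epsilon-\beta},e^{\epsilon+\beta}]$.*

*(iii) We have $g<2g_+e^\epsilon$ throughout. After $v$ first crosses $1$ upward in the disc, $g\le G:=2e^{\epsilon+3\beta}$.*

*Proof.* Work on the maximal initial interval where $g\le2g_+e^\epsilon$. In the disc, $x\le(1+M^2)D_0$ is as small as we wish. On $|w|=M$,
$$
\tfrac{d}{dt}|w|^2=2v(1+M^2+\kappa x)-2gM^2+2\delta x
$$
has the sign of $v$. Outside the disc,
$$
\tfrac{d}{dt}{\rm Re}(-1/w)=1+O(1/M),\qquad \tfrac d{dt}\arg w=x\,(1+O(1/M))+O(\delta/M).
$$
The first relation bounds the duration of a spike, and (3) then gives (i).

The angle $\arg w$ lies in $(0,\pi)$, and a complete spike takes it from nearly $0$ to nearly $\pi$. Hence $\int kx\,dt$ is arbitrarily close to $\epsilon$, while $\int p\,dt=O(1/M)$. This gives (ii). The upper bound also holds for part of a spike.

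The total growth of $\ln g$ in the disc is at most $k(1+M^2)D_0\le\beta$. At an upward crossing of $v=1$ in the disc, $\dot v\ge0$ forces $g\le2+\kappa x\le2e^\beta$. Such a crossing occurs between any two spikes. Thus $g\le g_+e^{\epsilon+2\beta}$ before the first crossing and $g\le G$ afterwards. Both bounds are below $2g_+e^\epsilon$, so the maximal interval is all of $[0,t_1]$. ∎

Unless stated otherwise, we take $g_+=3e^\epsilon$ and $\beta\le\epsilon/4$. By (3), Lemma 4 and continuity, an orbit starting in $\Sigma$ with small $x_0+\delta$ satisfies
$$
x_0\lesssim D\lesssim x_0+\delta\qquad\text{on any fixed bounded time interval.} \tag{8}
$$

**Lemma 5.** *Fix $g_1\in(a,2)$. Suppose that a diet produces at the maximal rate at least until $g\le g_1$ or a spike begins. Then an orbit starting in $\Sigma$ with small $x_0+\delta$ returns to $\Sigma$ in bounded time, after one spike, with $x\asymp x_0+\delta$ and $g\le G$.*

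*Proof.* We use (8). Unless a spike begins first, $g\le g_1$ is reached in bounded time. In the disc, $\dot v=(v-1)^2+(2-g)v+O(x)$. For $v\ge0$ and $g\le g_1+o(1)$ this is bounded below by a positive constant, so a spike begins in bounded time. After the spike, $\dot v\ge1/2$ until $v=0$. This last stretch has duration $\asymp1$, and on it $\dot x\ge\delta-O(x)$. Hence $x\gtrsim\delta$ at the return. The other bounds follow from (8) and Lemma 4. ∎

### B. A barrier valid for every diet

Let $\sigma_0>\sigma_*$. By continuity of $J$, we can choose $\beta$ so small that
$$
\frac{J(G)+\pi\beta}{\sigma_0}+5\beta<\epsilon . \tag{9}
$$
Let $\psi$ be a bounded function with
$$
\psi'(s)=\frac1{\sigma_0}\Big(j_G(s)+\frac{\beta}{1+s^2}\Big).
$$
For a small function $\lambda(t)\ge0$ satisfying $\dot\lambda=\lambda^2$, define
$$
s=v-\lambda,\qquad F=x^2+s^2-gs+1+\lambda^2,\qquad W=\frac{x\,e^{-\psi(s)}}{gF}.
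$$

For $\lambda=0$ and small $x$, the ratio $x/F$ is the width of the voltage distribution divided by its speed, that is, the spread of spike times. The shift $\lambda$ regularizes this ratio when the population is held at rest. The weight offsets the effect of production against the ATP used in each spike.

With $q=s-g/2$, direct substitution in (2) gives
$$
\begin{aligned}
\dot x&=\delta+2(q+\lambda)x,\\
\dot s&=F+2\lambda q-\lambda^2+\kappa x-2x^2,\\
\dot F&=2qF+\lambda(4q^2-2\lambda q+2\lambda^2)+pgs+x(2\delta+4\lambda x+2\kappa q-kgs).
\end{aligned} \tag{10}
$$

**Lemma 6.** *Assume the hypotheses of Lemma 4, with $M$ large and $D_0,\lambda$ small. Wherever $F>0$ and $g\le G$ in the disc,*
$$
\frac{\dot W}{W}\le\frac\delta x-\frac{\lambda^3}{F}+O\Big(\lambda+\frac xF\Big). \tag{11}
$$
*During a spike $W\lesssim W_{\rm in}+\delta$, and across a complete spike*
$$
W_{\rm out}\le e^{-2\beta}W_{\rm in}+O(\delta). \tag{12}
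$$

*Proof.* Since $4q^2-2\lambda q+2\lambda^2\ge\lambda^2$ and $F$ is bounded in the disc, (10) gives (11) with the additional term
$$
p\,(1-gs/F)-\psi'(s)F
$$
on the right. We show that this term is nonpositive.

This is clear if $gs\ge F$. Otherwise $2F>F+gs=1+s^2+O(x^2+\lambda^2)$, so $F>1/3$. Also $F=1+s^2-gs+O(x^2+\lambda^2)$. By (4) and (7),
$$
p\Big(1-\frac{gs}F\Big)\le\frac F{\sigma_0}\,\frac{g(F-gs)}{F^2}\le\frac F{\sigma_0}\big(j_G(s)+O(x^2+\lambda^2)\big)\le\psi'(s)F,
$$
because $x,\lambda$ are small and $s$ is bounded. This proves (11).

Outside the disc, $x/F=D\,(1+O(1/M))$. By Lemma 4(i), a spike multiplies $x/F$ by at most $e^{2\beta}$, up to an additive $O(\delta)$. This gives the bound during a spike. A complete spike multiplies $1/g$ by at most $e^{-\epsilon+\beta}$, and $e^{-\psi}$ by at most $\exp[(J(G)+\pi\beta)/\sigma_0]$. Now (9) gives (12). ∎

### C. Lower bounds on the control time

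*Lower bound in Theorem 1(a).* Let $T=c/(x_0+\delta^{1/4})$, where $c\le1$ is a small constant chosen below. We take $x_0+\delta$ so small that $T$ is large. Note that
$$
(x_0+\delta T^3)\,T\le2c. \tag{13}
$$
Set $\lambda(t)=1/(2T-t)$, which lies in $[1/(2T),1/T]$ for $t\in[0,T]$. Let $[0,t_1]\subset[0,T]$ be the maximal interval on which
$$
D\le D_0/T\qquad\text{and}\qquad F\ge Tx. \tag{14}
$$
Both inequalities are strict at $t=0$ when $c$ is small. Lemma 4 applies on $[0,t_1]$, and there $D\lesssim x/F\asymp W$.

Before the first upward crossing of $v=1$, the bound $g\le G$ may fail. On this initial stretch, which contains no spike, we define $\psi$ with $2g_+e^\epsilon$ in place of $G$. The proof of (11) did not use (9), so it still applies. Changing $\psi$ at the crossing multiplies $W$ once by a bounded factor.

Choose a constant $A$ such that $W\ge A\delta T^3$ implies $x/F\ge8\delta T^3$. That inequality in turn gives $\delta/x\le\lambda^3/F$. Put
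$$
U=\max(W,A\delta T^3).
$$
By (11) and (14), $\dot U\lesssim U/T$ almost everywhere in the disc. Since $\delta\le U/(AT^3)$, (12) shows that complete spikes do not increase $U$. During a spike, $U\lesssim U_{\rm in}$. Gronwall's inequality therefore gives
$$
W\lesssim x_0+\delta T^3\qquad\text{on }[0,t_1],
$$
with a constant independent of $c$ and of the number of spikes.

By (13), both inequalities in (14) are strict at $t_1$ if $c$ is small enough. Hence $t_1=T$, and $D\lesssim x_0+\delta^{1/4}$ on $[0,T]$. The state $E$ has $D\asymp1$, so it has not been reached. ∎

*Lower bounds in Theorem 1(b) and (c).* Let $n=x_0+\delta$. As long as $t\le\ln(1/n)$ and $D\le\sqrt n$, Lemma 4 bounds $g$ by a constant. If a shock or pulse occurs, we apply the lemma again from that moment with a larger $g_+$. A shock leaves $D$ unchanged, and a pulse multiplies it by at most $3$. By (3), $D\le3ne^{O(t)}$. Thus $D$ cannot reach $\sqrt n$ before a time of order $\ln(1/n)$. ∎

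### D. Constant production rate

*Proof of Proposition 2(a).* At an equilibrium, put $m=\delta/x$ and $b=g/\sigma$. Then
$$
g=a+\sigma kx,\qquad g^2=4(1+\kappa x-x^2)+m^2,
$$
and the characteristic polynomial is
$$
(\Lambda+b)\big[(\Lambda+m)^2+4x^2-2\kappa x\big]+kgx(\Lambda+g).
$$
By the Routh–Hurwitz criterion, stability requires
$$
kgx\,(g-b-2m)\le2m\big[(m+b)^2+4x^2-2\kappa x\big]. \tag{15}
$$

Suppose that $x\ge\delta^{3/4}$. Then $m$ is small, and $x,g,b$ are bounded. Since $\sigma\ge2$, we have $g-b-2m\ge a/3$, so (15) gives $x\lesssim m$. Hence $g$ is close to $2$, and $b=kgx/(g-a)\lesssim m$. Applying (15) again gives $x\lesssim m^3$, that is, $x\lesssim\delta^{3/4}$.

This bound thus holds in every case. It implies $g\ge2-o(1)$, and so $\sigma=(g-a)/(kx)\gtrsim\delta^{-3/4}$. ∎

*Proof of Proposition 2(b).* Take $\lambda=0$ and start in $\Sigma$ with $g\le G$. Maximal production decreases $g$ near $G$ in the disc, so $g\le G$ throughout the cycle of Lemma 5. The return map is continuous by transversality.

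Before the spike $v\ge0$, so (10) gives $\dot F\ge2qF-O(x)$, with $F(0)\ge1$. After the spike $v\le0$, so $F\ge1$. Thus $F\gtrsim1$ in the disc. Lemma 6 now yields
$$
(x/g)_{\rm return}\le e^{-\beta}(x/g)_{\rm start}+O(\delta).
$$
Together with Lemma 5, this shows that the compact convex set
$$
\{v=0,\ c\delta\le x\le A\delta g,\ a\le g\le G\}
$$
is mapped into itself, for suitable constants $c,A$ and small $\delta$. Brouwer's theorem gives a periodic orbit, and (8) gives $D\asymp\delta$ on it. ∎

### E. Finite populations

*Proof of Theorem 3.* Let $V_\pm$ be auxiliary neurons with excitabilities $1\pm\delta$ and initial values $\pm x_0$. They receive the same pulses as the network but emit none. Both the flow and the pulses preserve the order of lifted phases, so all neurons stay between $V_-$ and $V_+$.

In this proof, put $v=(V_++V_-)/2$ and $x=(V_+-V_-)/2$. While $|v|\le M$ and $x$ is small, no neuron fires, and
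$$
\dot x=\delta+(2v-g)x,\qquad \dot v=1+x^2+v^2-gv,\qquad \dot g=-pg .
$$
Replace $x^2$ by $-x^2$ in the definition of $F$. In (10) we then have $\dot s=F+2\lambda q-\lambda^2+2x^2$, and the last term of $\dot F$ becomes $-x(2\delta+4\lambda x)$. As long as $F>0$ and $x/F$ is below a small constant, the proof of Lemma 6 gives (11) with the smaller error $O(\lambda+\delta)$.

For the passage from $v=M$ to $v=-M$, use $\zeta_\pm=-1/V_\pm$. These satisfy
$$
\dot\zeta_\pm=1+g\zeta_\pm+(1\pm\delta)\zeta_\pm^2,
$$
and each network spike acts by $\zeta\mapsto\zeta/(1-\pi\kappa\zeta/N)$. The passage lasts $O(1/M)$, and every neuron fires exactly once. Hence $g$ is multiplied by $e^{\epsilon+O(1/M)}$. The gap $\zeta_+-\zeta_-$ is multiplied by at most $e^{O(1/M)}$, up to an additive $O(\delta)$, uniformly in $N$. At both ends of the passage the gap equals $(2x/F)(1+O(1/M))$, so (12) holds. At an upward crossing of $v=1$ we have $g\le2+x^2$, so the bounds of Lemma 4(iii) hold too.

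Now repeat the argument with $U$ from Sec. IV C, taking $T=\max(t,T_0)$ for a large constant $T_0$. The error term $x/F$ is absent, and $\delta\le1/T$. Condition (14) can therefore be replaced by the requirement that $x/F$ be positive and below a small constant. We obtain $W\lesssim x_0+\delta T^3$ whenever the right side is small. The arc between the phases of $V_\pm$ has length $O(x)$ outside the passages and $O(\zeta_+-\zeta_-)$ during them. This proves the theorem. ∎

## V. Control protocols attaining the bounds

This section does not assume $\sigma_0>\sigma_*$.

### A. Exact steering by the production rate

The ratio $x/v$ is a flat output of (2): its time course determines the state and the production rate. The difficulty is to respect (4) when $x$ is small.

**Lemma 7.** *For every $B\ge1$ there is $L$ such that any state satisfying, for some $T>0$,*
$$
|v-1|\le\frac BT,\qquad |g-2|\le\frac B{T^2},\qquad \frac L{T^3}\le x\le\frac1{T^2},\qquad \delta\le\frac{Bx}T \tag{16}
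$$
*can be steered to $E$ by a diet in time $O(T)$.*

*Proof.* Constants in this proof may depend on $B$, but not on $L$ or $T$. Note that (16) implies $T\ge L$ and $\delta\le BL^{-3}$.

For $v>0$, put $y=x/v$, $\xi=\ln y$ and $d=\delta/y$. The conductance $g$ cancels from $\dot\xi$, leaving
$$
(1+y^2)v^2-(\dot\xi+\kappa y)v=1-d .
$$
For $d<1$, the positive root $v=\mathcal V(y,d,\dot\xi)$ is a smooth function. Then
$$
\dot v=(y\mathcal V_y-d\,\mathcal V_d)\dot\xi+\mathcal V_{\dot\xi}\ddot\xi,\qquad g=v+\frac1v+\kappa y-y^2v-\frac{\dot v}v=:\mathcal G(y,d,\dot\xi,\ddot\xi). \tag{17}
$$
Conversely, any smooth $\xi(t)$ with $d<1$ and $\mathcal G>0$ defines a solution of (2) through these formulas, with $x=yv$ and $p=kx-\dot g/g$.

At the origin, $\mathcal V=1$ and $\mathcal V_{\dot\xi}=1/2$. Since $v+1/v$ is stationary at $v=1$, we have $\mathcal G=2+\kappa y-\ddot\xi/2$ up to terms of second order. In particular, $\mathcal G_d$ and $\mathcal G_{\dot\xi}$ vanish at the origin.

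Let $y_E$ be the value of $y$ at $E$. Consider an arc of $\xi$ on which, for some $\ell$,
$$
y\le y_E,\qquad y\ell^3\gtrsim L,\qquad d\lesssim\ell^{-1},\qquad |\xi^{(i)}|\lesssim\ell^{-i}\quad(i=1,2,3). \tag{18}
$$
Then $\ell\gtrsim L^{1/3}$. Differentiating $\mathcal G$ and using the two vanishing derivatives gives
$$
|\dot g|\lesssim\frac y\ell+\frac{y+\ell^{-1}}{\ell^2}+\frac1{\ell^3}\lesssim yL^{-1/3}.
$$
The state is also within $O(L^{-1/3})$ of the part $0\le x\le x_1$ of the curve (5). Hence $p=kx\,(1+O(L^{-1/3}))$. By (6) and $\sigma_1>\sigma_0$, both inequalities in (4) hold when $L$ is large.

It remains to join the initial state to $E$ by arcs satisfying (18). From (2) and (16), initially $\dot v=O(T^{-2})$, $d=O(T^{-1})$ and $\dot\xi=O(T^{-1})$. Then (17) gives $\ddot\xi=O(T^{-2})$.

Fix a smooth nonincreasing function $\chi$ on $[0,1]$ that equals $1$ near $0$ and $0$ near $1$. For $0\le t\le T$, set
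$$
\xi(t)=\xi(0)+\chi(t/T)\big(t\dot\xi(0)+\tfrac12t^2\ddot\xi(0)\big).
$$
This arc starts at the given state and satisfies (18) with $\ell=T$. It ends at the value $\xi(0)$ with all derivatives zero.

Next raise $\xi$ to $\ln y_E$ in steps of height one, the last possibly smaller. For the step starting at $y_i=e^iy(0)$, use the profile $1-\chi(t/\ell_i)$ with $\ell_i=(L/y_i)^{1/3}$. Since $\ell_i\lesssim Te^{-i/3}$ and $d\lesssim1/T$, every step satisfies (18), and the total time is $O(T)$. By (17), the final state is $E$. ∎

The same formulas keep the population near $E$. There $\mathcal V_{\dot\xi}>0$, so $(\xi,\dot\xi,\ddot\xi)$ are local coordinates. Prescribing $(d/dt+1)^3(\xi-\ln y_E)=0$ makes $E$ locally exponentially stable. This feedback obeys (4) near $E$, because $\sigma_0<\sigma_1<\infty$.

### B. Preparation

Let $g_1=\max(2e^{-\epsilon/2},1+a/2)$, which lies in $(a,2)$. Starting in $\Sigma$, produce at the maximal rate until $g\le g_1$ or a spike begins. Then set $p=0$ until the return to $\Sigma$. By Lemmas 4 and 5, the new value of $g$ is at least $e^{3\epsilon/4}\min(g,g_1)$. We perform this cycle at least once and repeat it until $g\ge2e^{\epsilon/4}$. The number of cycles is bounded.

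Now produce at the maximal rate until $g$ reaches a prescribed value $g_2$ close to $2$. This takes bounded time, during which
$$
\dot v\le(v-1)^2+|g_2-2|+\kappa x\qquad\text{for }0\le v\le1 .
$$
By comparison with $\dot v=(v-1)^2$, we arrive at a state with
$$
g=g_2,\qquad 0\le v\le1-c_2,\qquad x\asymp x_0+\delta, \tag{19}
$$
where $c_2>0$ does not depend on $g_2$. From here, $g$ can be held constant by the admissible choice $p=kx$, as long as $x$ is small.

### C. Diet alone

*Upper bound in Theorem 1(a).* Take $g_2=2$, and hold $g$ constant for the time $T=L_1/(x_0+\delta^{1/4})$. Here $L_1\ge2$ is a constant chosen below. The variables $z=1-v$ and $\omega=x/z^2$ satisfy
$$
\dot z=-z^2\big(1+\omega(\kappa-x)\big),\qquad \dot\omega=\delta/z^2+2(\kappa-x)z\,\omega^2 .
$$
As long as $\omega\le T^{-1/2}$, we have $z\asymp1/(1+t)$ and $\int z\omega\,dt\lesssim T^{-1/2}\ln T$. Therefore
$$
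\omega(t)\asymp x_0+\delta(1+t)^3\lesssim L_1^4/T .
$$
For small $x_0+\delta$ this is less than $T^{-1/2}$, so the estimates hold up to $t=T$.

At that time $z\asymp1/T$ and $x\asymp(x_0+\delta T^3)/T^2$, with constants independent of $L_1$. Moreover,
$$
xT^3\asymp x_0T+\delta T^4\ge L_1/2 .
$$
Thus (16) holds with $B$ independent of $L_1$, once $L_1$ is large enough. Lemma 7 completes the protocol in total time $O(T)$. ∎

### D. Diet with one shock or pulse

*Upper bounds in Theorem 1(b).* Take $L$ from Lemma 7 with $B=2$. Fix a small $\gamma>0$, put $g_3=2\sqrt{1+\gamma^2}$, and let
$$
P=(x,v,g)=(L\gamma^3,\ g_3/2+\gamma,\ g_3).
$$
For small $\delta$, this state satisfies (16) with $T=1/\gamma$. It can therefore be steered to $E$ in bounded time.

Follow the orbit through $P$ backward, with $g$ held at $g_3$. In terms of $u=v-g_3/2$, the forward equations are
$$
\dot u=u^2-\gamma^2+\kappa x-x^2,\qquad \dot x=\delta+2ux .
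$$
For $x\le L\gamma^3$, we have $\dot u<0$ at $u=\gamma/2$ and $\dot u>0$ at $u=2\gamma$. The backward orbit thus remains in the strip $\gamma/2\le u\le2\gamma$, where $\dot x\ge\delta+\gamma x$. It traces a curve $\Gamma$ that takes every value $x\in(0,L\gamma^3]$. From the point of $\Gamma$ with a given small $x$, the forward orbit reaches $P$ in time $O(\ln[1/(x+\delta)])$.

It is therefore enough to land on $\Gamma$ in bounded time. By (8), $x\asymp x_0+\delta$ remains valid during that time.

For a pulse, take $g_2=g_3$ in (19) and hold $g$ constant. Then $\dot u\ge2\gamma^2$ until $u=-2\gamma$. At that moment a pulse of size at most $4\gamma$ moves the state onto $\Gamma$.

For a shock, take $g_2=2\sqrt{1-\gamma^2}$ and hold $g$ constant. Then $\dot v\ge\gamma^2/2$, so the orbit crosses the strip in bounded time. It does so as a graph $x=\varphi(v)$ with $0<\varphi<L\gamma^3$. The function $x-\varphi(v)$ changes sign along $\Gamma$, so the two curves meet in the $(x,v)$-plane. At a meeting point, multiply $C$ by $g_2/g_3\ge1-\gamma^2$. This puts the state on $\Gamma$.

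Choosing $4\gamma\le h$ completes the proof. ∎

### E. Fast baseline production

*Upper bound in Theorem 1(c).* Run the cycles of Sec. V B until a spike ends with $g\ge2e^{\epsilon/4}$. From then on, set $p=0$ except for one interval after each spike. This interval starts at $v=-2$, has maximal production, and ends when $g=g_1$. If $\sigma_0$ is small enough, it ends before $v=-1$.

While $x+\delta$ is below a small constant on $\Sigma$, these cycles have bounded duration, and $F\gtrsim1$ in the disc for $\lambda=0$. By Lemma 4(ii), each full cycle has $\int p\,dt\ge3\epsilon/4$. By (10), in the disc,
$$
\tfrac d{dt}\ln(x/F)\ge-pgv/F-O(x)\ge c_3p-O(x).
$$
Here $c_3>0$ is a lower bound for $g|v|/F$ on $-2\le v\le-1$, $x\le1$, $g_1\le g\le3e^\epsilon$. It does not depend on $\beta$.

A spike multiplies $x/F$ by at least $e^{-2\beta}$. If we choose $\beta<c_3\epsilon/4$, then $x$ on $\Sigma$ grows by a fixed factor greater than one in each cycle. By (8), the factor is also bounded above. After $O(\ln[1/(x_0+\delta)])$ cycles, $x$ therefore lies between two small positive constants. The protocol of Secs. V B and V C then reaches $E$ in bounded time. This completes the proof of Theorem 1. ∎

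## VI. Summary and discussion

For tonically firing, weakly heterogeneous populations with $K\ge0$ and $\alpha\tau_0>\sigma_*$, we have found how far control through the ATP production rate can be improved. Constant diets stabilize only states of rate $O(\Delta^{3/4})$. Time-dependent diets restore a rate of order one, in an optimal time of order $\Delta^{-1/4}$. One small shock or pulse reduces the optimal order to $\ln(1/\Delta)$.

The exponent has a simple interpretation. Holding the population at threshold for a time $T$ generates a firing rate of order $\Delta T$ in the Lorentzian tail, which can consume an amount of ATP of order $\Delta T^2$. Moving the population from the stable to the unstable rest state at this time scale requires an ATP decrease of order $T^{-2}$. The two amounts balance when $\Delta T^4\asymp1$. A shock supplies the missing decrease from outside. A tight cluster of finitely many identical neurons has no tail, which is consistent with the permanent obstruction in Theorem 3.

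The lower bounds concern desynchronization. Population spikes can be interrupted in bounded time, as in Sec. V B, but the silenced population remains coherent. The results are also asymptotic, and they do not cover the bistable examples of [12], which have $\bar\eta<0$ and $\Delta=1$. The protocols assume that the state is known, and the shock or pulse must be timed accurately. Finally, we have not determined the exact value of $\alpha\tau_0$ at which the logarithmic regime ends. Theorem 1 shows that it is positive and at most $\sigma_*$.
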